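# Symmetric Learning of Predictive Maps Tolerates Arbitrary Goal Changes in Low-Dimensional Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The successor representation (SR) is meant to let an animal reuse one map when its goal changes. However, the map is learned from the routes it generates, so old goals can distort later navigation. Keck, Barry, Doeller and Jost found in simulations that temporally symmetric learning improves transfer to a new goal. Here, we analyse the full loop of learning and acting. Our agent moves on an undirected graph and starts from the SR of the uniform policy. It reads out long-horizon values with a reward at the goal and a penalty at the start, and steps in proportion to learned weight times positive value gain. We prove that, on graphs of bounded doubling dimension, symmetric learning works for every sequence of starts and goals, even an adversarial one. With high probability, the total distance travelled is within a polylogarithmic factor of the shortest possible, up to an additive term of the order of the graph's size. Within the family of nonnegative mixtures of forward and backward learning, symmetry is also necessary: every other fixed mixture can lose a factor of order $n/\log n$ on a ring of $n$ states.

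# 1 Introduction

Hippocampal place cells have been proposed to encode the successor representation, which records expected future visits to each state (Dayan, 1993; Stachenfeld et al., 2017). Its attraction is that values for a new goal can be read out linearly. Its weakness is that it depends on the policy under which it was learned (Russek et al., 2017). The transfer bounds of Barreto et al. (2017) require the new reward to be close to an old one, which distinct point goals are not. Other accounts keep the map of a fixed default policy (Piray and Daw, 2021). A very short horizon also yields shortest paths, but the signal then decays exponentially with distance (Zhang et al., 2021).

Keck et al. (2024) suggested a different remedy, motivated by symmetric plasticity in CA3 (Mishra et al., 2016). They introduced local rules that weight each transition by $\alpha$ and its reversal by $\beta$. In their simulations, the symmetric rule $\alpha=\beta$ transferred better to a new target. They also argued that an optimal policy, once found, survives symmetrization. This leaves open whether a map that is continually rewritten by goal-directed behaviour remains useful, and whether symmetry is needed for that.

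A symmetric map is an electrical network, which links the question to two other lines of work. In models of the slime mould *Physarum*, conductances grow with the current they carry (Tero et al., 2007; Ma et al., 2013). For one fixed source and sink, these dynamics find shortest paths (Bonifaci et al., 2012). For several fixed demands, Bonifaci et al. (2022) analyse a variant that combines currents in the Euclidean norm. They leave largely open the case in which traffic is simply added, which is the one that arises here.

In electrical routing, currents in any fixed network are short on average over edges (Schild et al., 2018; Gurel-Gurevich et al., 2026). This has led to routing schemes for all demands on general graphs, with conductances chosen in advance (Goranci et al., 2023; arXiv:2612.36280). Such average bounds do not cover a network that changes after every trip, because each new task may be an exceptional one for the current network.

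Here, we prove a guarantee for arbitrary task sequences in undirected environments of bounded dimension. For the agent defined below, symmetric learning keeps the total route length near the optimum. We then show that every asymmetric member of the family fails on a ring. To our knowledge, this is the first such guarantee for an SR, or a current-reinforced network, that learns from its own routes while goals change arbitrarily.

# 2 Results

## 2.1 An agent that navigates with the map it is learning

The environment is a connected simple undirected graph $G=(\mathcal S,E)$ with $n\ge2$ states, $m$ edges and shortest-path distance $d$. Moves are deterministic. In episode $t$, the agent is placed at $s_t$ and must reach $g_t$. The task $(s_t,g_t)$ may depend in any way on earlier tasks and routes.

Let $N_t(x,y)$ count the steps from $x$ to $y$ before episode $t$. Fix $\alpha,\beta\ge0$, normalized so that $\alpha+\beta=2$. For neighbouring states, the map is

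$$c_t(x,y)=1+\alpha N_t(x,y)+\beta N_t(y,x),\qquad P_t(x,y)=\frac{c_t(x,y)}{\sum_zc_t(x,z)}.\tag{1}$$

This is the local rule of Keck et al. with one-hot activities and a count-based learning rate, started at the uniform policy (Section 4.1). Classical learning is the case $\beta=0$.

Let $\pi_t$ be the stationary distribution of $P_t$. Values are read out from the SR at the beginning of the episode:

$$V_t=\lim_{\gamma\uparrow1}(\mathrm{Id}-\gamma P_t)^{-1}R_t,\qquad R_t=\frac{e_{g_t}}{\pi_t(g_t)}-\frac{e_{s_t}}{\pi_t(s_t)}.\tag{2}$$

Until it reaches the goal, the agent moves from $x$ to a neighbour $y$ with probability proportional to

$$P_t(x,y)\,[V_t(y)-V_t(x)]_+.\tag{3}$$

We write $\ell_t$ for the length of the route, and $\bar\ell_t$ for its expectation given the past and the task. If $s_t=g_t$, both are zero.

## 2.2 Symmetric learning keeps routes short for every sequence of goals

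We need the environment to be low-dimensional, in the usual sense of bounded doubling (Assouad) dimension.

**Definition 1.** $G$ has *dimension at most $\kappa$, with constant $\lambda$*, if the following holds for all $\rho\ge r\ge\frac12$. Every set of states that lies in a ball of radius $\rho$ and has pairwise distances greater than $r$ has at most $\lambda(\rho/r)^\kappa$ elements.

Tracks and rings satisfy this with $\kappa=1$. Open fields, and a bounded number of rectangular rooms joined by a bounded number of doors, satisfy it with $\kappa=2$. In each case $\lambda$ is independent of size.

**Theorem 1.** *Let $G$ have dimension at most $\kappa$ with constant $\lambda$, and let the agent (1)–(3) use $\alpha=\beta$. Fix $T\ge1$ and $\delta\in(0,1)$. However the tasks are chosen, with probability at least $1-\delta$,*

$$\sum_{t=1}^T\ell_t\le K\sum_{t=1}^Td(s_t,g_t)+m+2n\ln\frac2\delta,\qquad K=C\Big(\ln\frac{6mT}\delta\Big)^{6\kappa+11},\tag{4}$$

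*where $C\ge1$ depends only on $\kappa$ and $\lambda$. On the same event, $\sum_t\bar\ell_t$ satisfies the same bound.*

It suffices that each biconnected component of $G$ satisfies Definition 1, so tree-like dead ends can be added freely.

Learning is essential here. Take two $w\times w$ rooms, joined by two single-edge doors at opposite ends of their common wall, and let the task be to cross one door. Effective resistances within a room are $O(\log w)$. By Lemma 1 below, the frozen uniform-policy map sends the agent through the other door with probability $\Omega(1/\log w)$. Its expected route length is $\Omega(w/\log w)$ in every episode, although the distance is one. Closeness to the uniform policy therefore cannot explain Theorem 1.

The proof (Appendices A and B) has three steps.

1. An edge is reinforced in proportion to the value difference across it. Its weight grows at most linearly in $T$, so these differences, suitably normalized, sum to only a logarithm over all episodes.
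2. Symmetric learning only increases the Dirichlet energy of a function. This bounds the accumulated net traffic along any fixed pattern of directions.
3. In low dimension, few patterns suffice to describe a region. Traffic invisible to all of them would need opposing streams with different values to run close together, which the first step limits.

## 2.3 Practising the worst step yields a map for all goals

Because tasks may be chosen adaptively, the theorem also gives generalization to tasks that were never experienced.

**Corollary 1.** *In the setting of Theorem 1, take $T=m+\lceil2n\ln(2/\delta)\rceil$. As long as some adjacent pair has expected route length greater than $2K$, let the agent perform such a task. With probability at least $1-\delta$, this stops within $T$ episodes. The resulting frozen map has expected route length at most $2K\,d(s,g)$ for every pair $(s,g)$.*

The factor $K$ cannot be a constant, even in an open field. Electrical currents depend linearly on the demand. A symmetric map with expected length at most $K$ on all adjacent pairs therefore embeds the transportation metric into $L_1$ with distortion at most $K$. On the $w\times w$ grid, every such embedding has distortion $\Omega(\sqrt{\log w})$ (Naor and Schechtman, 2007).

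## 2.4 Every asymmetric rule can produce persistent detours

**Theorem 2.** *Let the agent (1)–(3) use $\alpha\ne\beta$ on a ring of $n$ states, and put*

$$q=\frac{1+\min(\alpha,\beta)}{1+\max(\alpha,\beta)}.$$

*Let $T\ge10$, let $r$ be the least integer with $q^{r-1}\le1/(12nT^2)$, and assume $n\ge4r$. There is a sequence of tasks, possibly random but chosen independently of the agent, with $d(s_t,g_t)=r$ for all $t$ and*

$$\mathbb E\sum_{t=1}^T\ell_t\ge\frac{nT}{11}.$$

*It uses only two distinct tasks.*

For fixed $\alpha\ne\beta$ and $T=n$, the optimal total length is $O(n\log n)$. The symmetric agent travels $n(\log n)^{O(1)}$ with high probability, and the asymmetric agent travels $\Omega(n^2)$ in expectation.

The two kinds of asymmetry fail differently. With $\alpha>\beta$, an agent commuting between two nearby places avoids retracing its steps and runs full laps. This also happens with greedy action selection. With $\beta>\alpha$, the agent avoids repeating a route, and often approaches a nearby goal from the far side. The proof is in Appendix C.

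## 2.5 Polynomial horizon and precision suffice

**Proposition 1.** *In the setting of Theorem 1, fix $\gamma\in(0,1)$. Replace $V_t$ by any vector within $\xi$ of $(\mathrm{Id}-\gamma P_t)^{-1}R_t$ in the maximum norm. Then all routes reach their goals and (4) holds, with probability at least*

$$1-\delta-T\Big(\xi+\frac{1-\gamma}{\gamma}\,n^2(m+nT)\Big).$$

Thus the guarantee does not depend on resolving exponentially small values. The proof is in Appendix D.

# 3 Discussion

For the agent studied here, a single predictive map can be continually rewritten by behaviour and still support near-shortest navigation in low-dimensional environments. Tasks need not repeat or follow a distribution, and no separate exploration phase is required beyond the uniform initial map. Among the rules (1), only the symmetric one has this property. This gives a functional argument for symmetric plasticity in spatial maps, in support of the hypothesis of Keck et al. (2024). The failure of forward learning resembles the "ant mill" of directed edge-reinforced walks (Erhard et al., 2019), although our agent reaches its goal in every episode.

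The result has several limits. It bounds total length, so individual routes can be long. The exponent in (4) is large, and the bound is not numerically useful for small arenas. The agent also differs from the one simulated by Keck et al., which used a moderate discount, a constant learning rate, softmax choices and no start penalty. We prove no upper bound for that agent.

Finally, we have not removed the assumption on dimension, which excludes some planar mazes with many interconnected corridors. Whether a polylogarithmic guarantee for arbitrary task sequences holds on every undirected graph remains open.

# 4 Methods

## 4.1 Relation to the local learning rule

Let $W=P^\top$ and $D(x)=\sum_yc(x,y)$. With one-hot activities, the rule of Keck et al. (2024, Eq. 10) for a step $x\to y$ is

$$\Delta W=\alpha(e_y-We_x)e_x^\top+\beta(e_x-We_y)e_y^\top.$$

Increase $D(x)$ by $\alpha$ and $D(y)$ by $\beta$, then apply this update with learning rate $1/D(z)$ in column $z$. The result is exactly (1). Neuron-specific rates of this kind were used by Fang et al. (2023).

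## 4.2 Values and routes

We drop the index $t$ and assume $s\ne g$. The limit (2) exists because $P$ is irreducible and $\pi^\top R=0$. It solves $(\mathrm{Id}-P)V=R$, so $V$ is harmonic outside $\{s,g\}$. Since $R(g)>0$, it is an increasing affine function of

$$h(x)=\mathbb P_x(\text{the chain }P\text{ hits }g\text{ before }s).\tag{5}$$

Now let $\alpha=\beta$. Then $c$ is a function of undirected edges. Write $|c|=\sum_ec(e)$, let $L$ be the weighted Laplacian, and let $\nabla_e$ be the difference across an arbitrarily oriented edge $e$. Since $\pi=D/(2|c|)$, the normalized value $v=V/(2|c|)$ solves

$$Lv=e_g-e_s.\tag{6}$$

Rule (3) is then the standard walk along an electrical current (see Kelner and Maymounkov, 2011).

**Lemma 1.** *For symmetric weights, the route is self-avoiding, ends at $g$, and uses edge $e$ with probability $c(e)|\nabla_ev|$.*

*Proof.* Put $f(x,y)=c(x,y)[v(y)-v(x)]_+$. By (6), outflow minus inflow at $x$ equals $\mathbf 1_{x=s}-\mathbf 1_{x=g}$. By the maximum principle, $g$ has no outflow.

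Consider the states in increasing order of $v$. By induction, $x$ is visited with probability $\mathbf 1_{x=s}$ plus its inflow. For $x\ne g$ this equals its outflow, so the step $x\to y$ is taken with probability $f(x,y)$. In particular, no state other than $g$ with zero outflow is visited. Values increase strictly along the route, so it is self-avoiding and ends at $g$. ∎

# A Currents in a growing network

This appendix is deterministic. Let $1\le c_1\le\dots\le c_T\le c$ be weights on the undirected edges, and let $L_tv_t=e_{g_t}-e_{s_t}$. Assume that, for some $A\ge\ln(1+nT)$,

$$\sum_t|\nabla_ev_t|\le A\quad\text{for every edge }e.\tag{7}$$

Note that $A>1$. For a set $U$ of episodes, write $d(U)=\sum_{t\in U}d(s_t,g_t)$, and let $\mathrm{OPT}=d(\{1,\dots,T\})$.

**Proposition 2.** *If $G$ has dimension at most $\kappa$ with constant $\lambda$, then*

$$F:=\sum_t\sum_ec_t(e)|\nabla_ev_t|\le\frac{|c|}4+C_0A^{6\kappa+11}\,\mathrm{OPT},\tag{8}$$

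*where $C_0$ depends only on $\kappa$ and $\lambda$.*

To use the chain rule, we replace each edge by a unit interval. Weights are constant on each interval, and $v_t$ is extended linearly. Integrals are with respect to length, and primes denote derivatives along the chosen orientations.

Put $f_t=c_tv_t'$, so that $F=\sum_t\int|f_t|$. Lemma 1 gives $|f_t|\le1$. Hence $|v_t'|\le1$, and $v_t$ has oscillation at most $n$. For every Lipschitz function $\varphi$ and all points $x,y$, we have

$$\int f_t\varphi'=\varphi(g_t)-\varphi(s_t),\qquad\sum_t|v_t(x)-v_t(y)|\le A\,d(x,y).\tag{9}$$

## A.1 Net traffic along a fixed pattern

The first lemma is a summation by parts, as in the proof of Hardy's inequality.

**Lemma 2.** *For every set $U$ of episodes and every bounded measurable function $Y$,*

$$\sum_{t\in U}\Big|\int f_tY\Big|\le\Big(2A\,d(U)\int cY^2\Big)^{1/2}.$$

*Proof.* Let $\sigma_t$ be the sign of $\int f_tY$ for $t\in U$, and zero otherwise. Put $H_j=\sum_{t\ge j}\sigma_tv_t$, with $H_{T+1}=0$ and $c_0=0$. The left side equals $\sum_j\int(c_j-c_{j-1})H_j'Y$. Since the increments $c_j-c_{j-1}$ are nonnegative, Cauchy–Schwarz bounds its square by $\int cY^2$ times

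$$\begin{aligned}\sum_j\int(c_j-c_{j-1})(H_j')^2&=\sum_j\int c_j\big[(H_j')^2-(H_{j+1}')^2\big]\\&\le2\sum_j\int c_jH_j'(H_j'-H_{j+1}')\\&=2\sum_j\sigma_j\big[H_j(g_j)-H_j(s_j)\big]\le2A\,d(U).\end{aligned}$$

The last line uses both parts of (9). ∎

## A.2 Total traffic through a ball

We now pass from net traffic to absolute traffic. The argument adapts three classical ideas: logarithmic test functions (Moser, 1961), the div–curl argument of Murat and Tartar (Murat, 1978), and the control of harmonic functions through finitely many cells (Colding and Minicozzi, 1997).

**Lemma 3.** *Let $0<\theta\le1$, and put $\varepsilon=\theta^2/(128A^4)$ and $J=\lambda(6/\varepsilon)^\kappa$. Let $z$ be a state and $r\ge1/\varepsilon$. Let $B$ and $B^*$ be the balls around $z$ of radii $r$ and $2r$, and let $M=\int_{B^*}c$. If all starts and goals of the episodes in $U$ are at distance at least $2r$ from $z$, then*

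$$F_B:=\sum_{t\in U}\int_B|f_t|\le\theta M+512A^6J\theta^{-4}\,d(U).$$

*Proof.* Subtract constants so that $v_t(z)=0$. Set $a=1/T$ and

$$\psi(u)=\operatorname{sgn}(u)\ln\Big(1+\frac{|u|}a\Big),\qquad\eta(x)=\min\Big\{1,\Big[2-\frac{d(x,z)}r\Big]_+\Big\}.$$

Then $\psi'(u)=1/(a+|u|)$, and $|\psi|\le A$ on $[-n,n]$. Also $|\eta'|\le1/r$.

For $u,w\in[-n,n]$, we claim that

$$(a+|u|)\,(\psi(u)-\psi(w))^2\le8A^2|u-w|.\tag{10}$$

If $a+|u|\le2|u-w|$, this follows from $|\psi|\le A$. Otherwise, $|\psi(u)-\psi(w)|\le2|u-w|/(a+|u|)\le1$, so the left side is at most $2|u-w|$.

*Cells.* Among the states within distance $3r$ of $z$, choose a maximal set with pairwise distances greater than $\varepsilon r/2$. It has at most $J$ elements. Every point of $B^*$ is within $\varepsilon r/2+1/2\le\varepsilon r$ of one of them. Partition $B^*$ accordingly into cells $Q$ with centres $x_Q$, and let $\bar v_t=v_t(x_Q)$ on $Q$. By (9),

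$$\sum_t|v_t-\bar v_t|\le A\varepsilon r\quad\text{on }B^*.\tag{11}$$

*One episode.* For $t\in U$, define

$$I_t=\int\eta^2\,\frac{c_t(v_t')^2}{a+|v_t|}.$$

The function $\eta^2\psi(v_t)$ vanishes at $s_t$ and $g_t$. Inserting it in (9) gives

$$I_t=-\int_{B^*}\psi(\bar v_t)f_t(\eta^2)'-\int_{B^*}\big[\psi(v_t)-\psi(\bar v_t)\big]f_t(\eta^2)'.$$

The first term is at most $A\sum_Q|\int_Qf_t(\eta^2)'|$. By $|(\eta^2)'|\le2\eta/r$, Cauchy–Schwarz and (10), the second is at most

$$\frac2r\sqrt{I_t}\,\Big(8A^2\int_{B^*}c\,|v_t-\bar v_t|\Big)^{1/2}.$$

An inequality $I\le X+Z\sqrt I$ implies $I\le2X+Z^2$. Therefore

$$I_t\le2A\sum_Q\Big|\int_Qf_t(\eta^2)'\Big|+\frac{32A^2}{r^2}\int_{B^*}c\,|v_t-\bar v_t|.$$

*All episodes.* The patterns $Y=\mathbf 1_Q(\eta^2)'$ do not depend on $t$, so Lemma 2 applies to each of them. Using $\sum_Q(\int_Qc)^{1/2}\le\sqrt{JM}$ and (11), we obtain

$$\sum_{t\in U}I_t\le\frac{4A}r\sqrt{2AJM\,d(U)}+\frac{32A^3\varepsilon M}r.$$

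On $B$ we have $\eta=1$ and $\sum_t(a+|v_t|)\le1+Ar\le2Ar$. Cauchy–Schwarz now yields

$$F_B^2\le2ArM\sum_{t\in U}I_t\le8A^2M\sqrt{2AJM\,d(U)}+\frac{\theta^2M^2}2.$$

If $512A^5J\,d(U)\le\theta^4M$, this gives $F_B\le\theta M$. Otherwise, (7) gives $F_B\le AM\le512A^6J\theta^{-4}d(U)$. ∎

## A.3 Proof of Proposition 2

Episodes with $s_t=g_t$ carry no current and may be ignored. Set $\theta=1/(8\lambda6^\kappa A)$, and take $\varepsilon$ and $J$ from Lemma 3. With constants depending only on $\kappa$ and $\lambda$,

$$\theta^{-1}=O(A),\qquad\varepsilon^{-1}=O(A^6),\qquad J=O(A^{6\kappa}).$$

Let $\Delta_t(x)$ be the distance from $x$ to $\{s_t,g_t\}$.

*Near the endpoints.* Definition 1 with $r=\frac12$ bounds degrees by $\lambda2^\kappa$, and the number of states in a ball of radius $\rho$ by $\lambda(2\rho)^\kappa$. Thus $\{\Delta_t<3/\varepsilon\}$ has total length $O(\varepsilon^{-\kappa})$. Since $|f_t|\le1$ and $d(s_t,g_t)\ge1$, these regions contribute $O(A^{6\kappa}\,\mathrm{OPT})$ to $F$.

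*Away from the endpoints.* Consider the scales $r=2^j/\varepsilon\le n$, for integers $j\ge0$. There are at most $\log_2n\le2A$ of them. At each scale, choose a maximal set $Z_r$ of states with pairwise distances greater than $r/2$. For $z\in Z_r$, let

$$U(z,r)=\{t:2r\le\Delta_t(z)\le7r\}.$$

Suppose $\Delta_t(x)\ge3/\varepsilon$. Choose the scale with $3r\le\Delta_t(x)<6r$, and a centre $z\in Z_r$ within distance $r$ of $x$. Then $t\in U(z,r)$. All remaining traffic is therefore covered by applying Lemma 3 to these balls and sets of episodes.

At one scale, each point lies in at most $\lambda6^\kappa$ of the enlarged balls $B^*$. Each episode lies in at most $2\lambda14^\kappa$ of the sets $U(z,r)$. Summing over balls and scales bounds the remaining traffic by

$$2A\lambda6^\kappa\theta\,|c|+O\big(A\cdot A^6J\theta^{-4}\,\mathrm{OPT}\big)=\frac{|c|}4+O\big(A^{6\kappa+11}\,\mathrm{OPT}\big).\qquad∎$$

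The proposition also holds if Definition 1 is assumed only for each biconnected component, counting bridges as components. On such a component, $v_t$ is the potential of a unit current between the states nearest to $s_t$ and to $g_t$. Their distances add up to $d(s_t,g_t)$ over the components, so (8) can be summed.

# B Proof of Theorem 1 and Corollary 1

Let $Y_t\in[0,1]$ be adapted random variables, with means $y_t$ conditional on the past and the current task. For $u>0$, each of the inequalities

$$\sum_ty_t\le2\sum_tY_t+2u,\qquad\sum_tY_t\le2\sum_ty_t+u\tag{12}$$

fails with probability at most $e^{-u}$. Indeed, $e^{-Y}\le1-Y/2$ and $e^Y\le1+2Y$ on $[0,1]$. Hence $\exp\sum(y_t/2-Y_t)$ and $\exp\sum(Y_t-2y_t)$ are supermartingales, and Markov's inequality applies.

*Proof of Theorem 1.* We first verify (7). This is a stochastic version of the log-conductance argument used for *Physarum* (see Bonifaci et al., 2012). Fix an edge $e$, and let

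$$Y_t=\frac{\mathbf 1\{\text{route }t\text{ uses }e\}}{c_t(e)}.$$

By Lemma 1, $y_t=|\nabla_ev_t|$. Each use increases $c_t(e)$ by one, so $\sum_tY_t\le1+\ln T$. Apply the first inequality in (12) with $u=\ln(2m/\delta)$, and take a union bound over edges. With probability at least $1-\delta/2$, (7) holds with

$$A=2\ln(6mT/\delta)\ge\ln(1+nT).$$

Write $\ell=\sum_t\ell_t$ and $K_0=C_0A^{6\kappa+11}$. Lemma 1 gives $F=\sum_t\bar\ell_t$. Apply Proposition 2 to the realized run with $c=c_{T+1}$, for which $|c|=m+\ell$. This yields

$$F\le\frac{m+\ell}4+K_0\,\mathrm{OPT}.\tag{13}$$

Now apply the second inequality in (12) to $Y_t=\ell_t/n$. With probability at least $1-\delta/2$, we have $\ell\le2F+n\ln(2/\delta)$. On the intersection of the two events,

$$\ell\le4K_0\,\mathrm{OPT}+m+2n\ln(2/\delta).$$

Substituting this in (13) gives the same bound for $F$. ∎

*Proof of Corollary 1.* If practice stops early, pad the sequence with tasks $s_t=g_t$. If all $T$ episodes are practice episodes, then $\mathrm{OPT}=T$ and

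$$\sum_t\bar\ell_t>2KT\ge KT+m+2n\ln(2/\delta).$$

By Theorem 1, this has probability at most $\delta$.

Once practice stops, take any pair $(s,g)$. By linearity, its current is the sum of the currents of the adjacent pairs along a shortest path. Each of these has $\ell_1$ norm at most $2K$. The triangle inequality and Lemma 1 finish the proof. ∎

# C Proof of Theorem 2

Consider a corridor of $k$ edges, each with weight $a$ in the direction of travel and $b$ in the opposite direction. By the gambler's ruin formula, $a$ times the probability that the chain, after entering, reaches the far end before returning is

$$w=\frac a{\sum_{i=0}^{k-1}(b/a)^i}.$$

We call $w$ the passage weight. All edge weights lie in $[1,3T]$, so

$$w\ge\frac1n\quad\text{if }a\ge b,\qquad w\le3Tq^{k-1}\le\frac1{4nT}\quad\text{if }a\le qb\text{ and }k\ge r.\tag{14}$$

If a corridor has been crossed at least once, and always in the same direction, the ratio of its smaller to its larger edge weight is at most $q$.

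On a ring, the function $h$ in (5) increases strictly along both arcs from start to goal. The first step $s\to y$ therefore determines the route, and it is chosen in proportion to $c(s,y)h(y)$.

**The case $\alpha>\beta$.** Let $y$ lie $r$ steps clockwise from $x$, and alternate the tasks $(x,y)$ and $(y,x)$. The first route is clockwise with probability $1-r/n\ge3/4$.

Suppose at least one episode has passed and all routes so far were clockwise. The anticlockwise option reverses the arc just travelled, so its passage weight is at most $1/(4nT)$. The clockwise option has passage weight at least $1/n$. A deviation thus has probability at most $1/(4T)$.

With probability at least $1/2$, all routes are therefore clockwise. The expected total length is at least $\frac n2\lfloor T/2\rfloor\ge nT/11$.

For greedy choices, compare $h=w/a$ at the two neighbours of the start. In the first episode, $1/r>1/(n-r)$. Afterwards, $h$ is at least $1/n$ clockwise and at most $q^{r-1}$ anticlockwise. A greedy agent always runs clockwise.

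**The case $\beta>\alpha$.** Fix $g$, and let $x_1,x_2$ lie at distance $r$ on either side of it. In each episode, choose the start from these two by a fair coin.

Every route crosses exactly one of the two short corridors, towards $g$. Let $w_1,w_2$ be their passage weights in that direction. Let $w_{12},w_{21}$ be the passage weights of the third corridor, from $x_1$ to $x_2$ and back. By (14), $\max(w_{12},w_{21})\ge1/n$, and $w_i\le1/n$ once corridor $i$ has been used.

From $x_1$, the direct route has weight $w_1$ and the long route has weight $w_{12}w_2/(w_2+w_{21})$. The expressions for $x_2$ are analogous. The probability of a long route is therefore

$$\frac12\cdot\frac{w_{12}w_2+w_{21}w_1}{w_1w_2+w_{12}w_2+w_{21}w_1}.$$

This is at least $1/4$ once both short corridors have been used.

It remains to bound the time until that happens. Suppose only corridor 1 has been used, the other case being symmetric. Any crossing of the third corridor was then from $x_2$ to $x_1$, so $w_{21}\le w_{12}$. From $x_2$, the long route has weight at most $w_1\le1/r=w_2$. Each episode thus uses corridor 2 with probability at least $1/4$.

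Both corridors have therefore been used after at most five episodes in expectation, and

$$\mathbb E\sum_t\ell_t\ge\frac{(T-5)(n-r)}4\ge\frac{3nT}{32}\ge\frac{nT}{11}.\qquad∎$$

# D Proof of Proposition 1

Fix a symmetric map and a task. Let $\tilde v$ be any approximation of $v$, and define $f$ and $\tilde f$ from them as in Lemma 1.

The exact route visits $x\ne g$ with probability $\|f(x,\cdot)\|_1$. When this is positive, the two step distributions at $x$ differ in total variation by at most

$$\|f(x,\cdot)-\tilde f(x,\cdot)\|_1\,\big/\,\|f(x,\cdot)\|_1.$$

This includes the case in which the approximate agent has no uphill move. Summing over $x$, the two routes can be coupled to differ with probability at most

$$\sum_ec(e)\,|\nabla_e(v-\tilde v)|.\tag{15}$$

Put $\omega=(1-\gamma)/\gamma$, regard $D$ as a diagonal matrix, and let $u=(L+\omega D)^{-1}(e_g-e_s)$. Then $(\mathrm{Id}-\gamma P)^{-1}R=2|c|u/\gamma$. Rule (3) is invariant under positive rescaling, so we may take $\|\tilde v-u\|_\infty\le\xi/(2|c|)$. This error contributes at most $\xi$ to (15).

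Next, $u=v-\omega(L+\omega D)^{-1}Dv$, and the matrix $\omega(L+\omega D)^{-1}D$ is stochastic. Since $v$ has oscillation at most $n$, we get $\|u\|_\infty\le n$.

The vector $L(v-u)=\omega Du$ has sum zero and $\ell_1$ norm at most $2\omega n|c|$. It is therefore a nonnegative combination of vectors $e_y-e_x$ with total coefficient at most $\omega n|c|$. By Lemma 1, each of these produces a current of $\ell_1$ norm at most $n$.

Hence (15) is at most $\xi+\omega n^2|c|$, where $|c|\le m+nT$. Couple the exact and approximate agents until their routes first differ. A union bound over the $T$ episodes, together with Theorem 1, proves the claim. ∎
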